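# Stabilized SQP for equality constraints: beyond noncritical multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** For equality-constrained problems, the stabilized sequential quadratic programming method (sSQP) converges superlinearly near a noncritical Lagrange multiplier (Izmailov and Solodov, Math. Program. 133:93–120, 2012). We determine how far noncriticality can be weakened when the data are three times continuously differentiable. Suppose first that the primal-dual solution set is a $C^2$ manifold. We prove that sSQP converges quadratically, uniformly over nearby starting points and over subproblem errors of second order, if and only if the local error bound holds and every normal direction to this manifold satisfies a regularity condition involving its curvature. This covers some problems in which all multipliers are critical, while at an isolated stationary point it reduces to noncriticality. We then show that, with suitable stepsizes tending to one, the error bound and a single regular direction give convergence with Q-order two from a set of starting points of density one. For analytic problems whose feasible set contains no line, a regular direction exists at almost every solution satisfying the error bound, provided the stabilization parameter is selected among sufficiently many multiples of the residual. No constraint qualification, second-order optimality condition or primal regularization is used. An example shows that under the latter assumptions unit steps may diverge from almost every starting point.

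**Keywords** Stabilized SQP · Critical multipliers · Nonisolated solutions · Error bound · Superlinear convergence

**Mathematics Subject Classification** 90C30 · 90C55 · 65K05

## 1 Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1}$$

where $f:\mathbf R^n\to\mathbf R$ and $h:\mathbf R^n\to\mathbf R^l$ are of class $C^3$ near a stationary point $\bar x$. Writing $u=(x,\lambda)$ and $L(u)=f(x)+\langle\lambda,h(x)\rangle$, the Lagrange system of (1) is

$$\Phi(u)=0,\qquad \Phi(u)=L'(u)=\Big(\frac{\partial L}{\partial x}(u),\,h(x)\Big). \tag{2}$$

Let $S$ be its solution set, $\sigma(u)=\|\Phi(u)\|$ its residual, and $\mathcal M$ the affine set of multipliers associated with $\bar x$. Fix $\bar u=(\bar x,\bar\lambda)\in S$, and put $H=\frac{\partial^2L}{\partial x^2}(\bar u)$ and $B=h'(\bar x)$. The multiplier $\bar\lambda$ is *critical* if $H\xi\in\operatorname{im}B^T$ for some $\xi\in\ker B\setminus\{0\}$, and *noncritical* otherwise.

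At an iterate $u^k\notin S$, the sSQP step is obtained from a stationary point of the subproblem

$$\begin{aligned}
&\text{minimize}_{(\xi,\eta)}\ \ \langle f'(x^k),\xi\rangle+\frac12\Big\langle\frac{\partial^2L}{\partial x^2}(u^k)\xi,\xi\Big\rangle+\frac{c(u^k)\sigma_k}{2}\|\lambda^k+\eta\|^2\\
&\text{subject to}\ \ h(x^k)+h'(x^k)\xi-c(u^k)\sigma_k\eta=0,
\end{aligned}$$

where $\sigma_k=\sigma(u^k)$ and $c(u^k)>0$. Equivalently, $d=(\xi,\eta)$ solves $M(u^k)d=-\Phi(u^k)$, where

$$M(u)=\Phi'(u)-c(u)\sigma(u)J,\qquad J(\xi,\eta)=(0,\eta).$$

We fix a tolerance $\gamma\ge0$ and call $d$ *admissible* at $u\notin S$ if

$$\|\Phi(u)+M(u)d\|\le\gamma\,\sigma(u)^2. \tag{3}$$

At points of $S$ only $d=0$ is admissible. The iteration is

$$u^{k+1}=u^k+\alpha_kd^k,\qquad d^k\text{ admissible at }u^k. \tag{4}$$

Unless stated otherwise, $c(u)$ belongs to a fixed nonempty finite set $\Gamma\subset(0,\infty)$ and attains the maximum in

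$$\kappa(u)=\max_{c\in\Gamma}\frac{s_{\min}(\Phi'(u)-c\,\sigma(u)J)}{\sigma(u)}, \tag{5}$$

where $s_{\min}$ is the smallest singular value. The usual sSQP method corresponds to $\Gamma=\{1\}$, $\gamma=0$ and $\alpha_k\equiv1$.

The method is due to Wright [14]. Its convergence assumptions were weakened in [3, 4, 6], ultimately to second-order sufficiency alone. For problem (1), Izmailov and Solodov [10, Theorem 1] proved local superlinear convergence assuming only that $\bar\lambda$ is noncritical. Hang and Sarabi [7] recently extended this result to polyhedral composite problems under a relative interior condition. Wu, Wang and Hu [15] obtained a primal quadratic rate for a corrected iteration, again under noncriticality in the case of (1). Near critical multipliers, sSQP may converge only linearly from large sets of starting points [9].

Noncriticality forces $S$ to coincide with $\{\bar x\}\times\mathcal M$ near $\bar u$. The superlinear convergence results above therefore do not apply when the primal solution varies along $S$, as it does under rotational symmetry. We shall work with the following two properties, which allow this.

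**Property 1** (*error bound*). It holds that $\operatorname{dist}(u,S)=O(\sigma(u))$ as $u\to\bar u$.

**Property 2** (*uniform quadratic convergence*). There is $C>0$ such that, for every $u^0$ close enough to $\bar u$ and every choice of admissible steps in (4) with $\alpha_k\equiv1$, the matrix $M(u^k)$ is nonsingular whenever $u^k\notin S$, and the iterates converge to some $u^*\in S$ with

$$\|u^0-u^*\|\le C\operatorname{dist}(u^0,S),\qquad \|u^{k+1}-u^*\|\le C\|u^k-u^*\|^2\quad\forall k.$$

Property 1 is known to suffice for fast convergence of methods with other subproblems, such as the Levenberg–Marquardt [16], LP-Newton [2] and rank-truncated Newton [18] methods. With additional semidefiniteness or minimality assumptions, it also suffices for regularized Newton methods [11, 12]. All of these control the step in every variable. The sSQP subproblem stabilizes only the dual variables, and we shall see that Property 1 alone is not enough for it.

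Our results are as follows. In Sect. 2 we define *regular* normal directions to $S$. When $S$ is a $C^2$ manifold and $\gamma>0$, Theorem 1 shows that Property 2 is equivalent to Property 1 together with regularity of all normal directions. It also identifies the exact condition under which some bounded choice of $c(\cdot)$ gives Property 2. For $C^3$ data this strictly extends [10, Theorem 1], for the same iteration, and provides a converse to it. The third derivative, which [10] does not need, is used to define the curvature of $S$.

In Sect. 3 we show that, under Property 1, one regular direction is enough if the stepsizes may be slightly smaller than one and a set of starting points of density zero is excluded (Theorem 2). If $\Gamma$ has more than $l$ elements and $S$ contains no segment with constant multiplier, such a direction exists on an open dense set of nearby solutions (Theorem 3). Section 4 treats problems with symmetries, and inequality constraints under strict complementarity.

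Several ingredients are borrowed. The manifold structure of $S$ under an error bound is due to Behling and Iusem [1]. The passage from step estimates to convergence follows Fischer [4]. Convergence domains of density one at singular solutions go back to Griewank [5], where the rate is linear. Our stepsize rule rests on the fact that the Newton flow preserves the direction of the residual [13], and it resembles the rules of superlinear interior-point methods [17]. Proposition 3 adapts the classical theorem that the fibers of a Gauss map of constant rank are affine; see [8].

Norms are Euclidean, and $\dagger$ denotes the Moore–Penrose inverse. We set

$$K=\Phi'(\bar u)=\begin{pmatrix}H&B^T\\B&0\end{pmatrix},\quad T=\ker K,\quad N=\operatorname{im}K=T^\perp,\quad Z=\ker H\cap\ker B,$$

and denote by $\Pi$ the orthogonal projector onto $T$. A subscript $p$ indicates that an object is formed at $p\in S$ instead of $\bar u$. For $u\notin S$ we write $\nu(u)=\Phi(u)/\sigma(u)$. The case of nonsingular $K$ belongs to classical Newton theory, so we assume throughout that $T\ne\{0\}$.

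## 2 Local convergence with unit stepsizes

We begin with the structure of $S$. The following fact is essentially known [1], and we include its short proof.

**Lemma 1** *Property 1 holds if and only if $S$ contains a $C^1$ submanifold of dimension $\dim T$ passing through $\bar u$. In this case $S$ coincides with that submanifold near $\bar u$ and is of class $C^2$ (analytic if $f$ and $h$ are). Its tangent space at every $p\in S$ near $\bar u$ is $T_p=\ker\Phi'(p)$.*

*Proof* The derivative of $(I-\Pi)\Phi$ at $\bar u$ maps onto $N$. Hence, near $\bar u$, the set $W=\{u\mid(I-\Pi)\Phi(u)=0\}$ is a $C^2$ (respectively, analytic) manifold of dimension $\dim T$. It contains $S$, and $\operatorname{dist}(u,W)=O(\sigma(u))$.

Let Property 1 hold. If $u\in W$ tends to $\bar u$ and $p$ is a nearest point to $u$ in $S$, then $\Pi K=0$ gives

$$\Phi(u)=\Pi\big(\Phi(u)-\Phi(p)-K(u-p)\big)=o(\|u-p\|)=o(\sigma(u)).$$

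Thus $\Phi(u)=0$, and $S=W$ near $\bar u$. Conversely, a submanifold of $W$ of the same dimension is open in $W$. If $S$ contains one through $\bar u$, the three sets coincide near $\bar u$, and Property 1 follows.

Finally, the tangent space at $p$ lies in $\ker\Phi'(p)$, whose dimension is at most $\dim T$ for $p$ near $\bar u$. □

For $\nu\in\mathbf R^{n+l}$, define linear operators on $T$ by

$$A(\nu)t=\Pi\,\Phi''(\bar u)[K^\dagger\nu,t],\qquad Dt=\Pi Jt.$$

Both are symmetric, the first because $\Phi''=L'''$. Since $\langle Dt,t\rangle=\|Jt\|^2$, the operator $D$ is positive semidefinite, with $\operatorname{rank}D\le l$ and $\ker D=Z\times\{0\}$.

Under Property 1, $A$ describes the curvature of $S$. Indeed, let $p(\cdot)$ be a $C^2$ curve in $S$ with $p(0)=\bar u$ and $p'(0)=t$. Differentiating $\Phi(p(\tau))=0$ twice gives $\Phi''(\bar u)[t,t]=-Kp''(0)$, and hence

$$\langle A(\nu)t,t\rangle=-\langle\nu,p''(0)\rangle\qquad\forall\,\nu\in N. \tag{6}$$

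**Definition 1** A unit vector $\nu\in N$ is a *regular direction* at $\bar u$ if $A(\nu)-cD$ is nonsingular for some $c\in\Gamma$.

*Remark 1* The multiplier $\bar\lambda$ is noncritical exactly when $T=\{0\}\times\ker B^T$, that is, when $\dim T=\dim\mathcal M$. In that case Lemma 1 gives Property 1, with $S=\{\bar x\}\times\mathcal M$ near $\bar u$. Then $A(\nu)=0$ by (6), and $D=I$. Thus all unit vectors of $N$ are regular, for every $\Gamma$.

**Lemma 2** *Let Property 1 hold.*

(a) *If a unit vector $\nu\in N$ satisfies*

$$A(\nu)(\xi,0)\ne0\qquad\forall\,\xi\in Z\setminus\{0\}, \tag{7}$$

*then $A(\nu)-cD$ is singular for at most $l$ real values of $c$. If (7) fails, it is singular for all $c$.*

(b) *If one unit vector of $N$ is regular, then almost all are (both, if $\dim N=1$).*

*Proof* (a) Condition (7) says that $\ker A(\nu)\cap\ker D=\{0\}$, which gives the second assertion. For the first, note that $\det(A(\nu)-cD)$ is a polynomial in $c$ of degree at most $l$. Suppose that $(A(\nu)-\mathrm iD)z=0$ for a complex vector $z$. Multiplying by $z^*$ and taking imaginary parts gives $z^*Dz=0$. Thus $Dz=0$ and $A(\nu)z=0$, so $z=0$ by (7). The polynomial is therefore nonzero at $c=\mathrm i$.

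(b) If $\dim N\ge2$, the unit sphere of $N$ is a connected analytic manifold. For some $c\in\Gamma$ the analytic function $\det(A(\cdot)-cD)$ is not identically zero on it, so its zero set has measure zero.

Let $\dim N=1$. Then $\Phi'(p)$ has rank one for all $p=(x,\lambda)\in S$ near $\bar u$. This forces $h'(x)=0$, since a nonzero entry of $h'(x)$ would give a nonzero $2\times2$ principal minor. Thus $T=Z\times\mathbf R^l$, and $\Phi'(p)(0,\eta)=0$ for all such $p$ and all $\eta$. Differentiating along $S$ yields $\Phi''(\bar u)[t,(0,\eta)]=0$ for $t\in T$, and hence $A(\nu)(0,\eta)=0$. Consequently $A(\nu)-cD$ is block diagonal, with blocks $A(\nu)|_{Z\times\{0\}}$ and $-cI$. So $\nu$ is regular if and only if $-\nu$ is. □

The next lemma connects regularity with the sSQP matrix. Put

$$m(\nu,c)=s_{\min}(A(\nu)-cD),\qquad m(\nu)=\max_{c\in\Gamma}m(\nu,c).$$

Both functions are Lipschitz-continuous.

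**Lemma 3** *Let Property 1 hold. As $u\to\bar u$ with $u\notin S$, it holds that $\Pi\nu(u)\to0$ and*

$$\frac{s_{\min}(\Phi'(u)-c\,\sigma(u)J)}{\sigma(u)}-m(\nu(u),c)\to0,$$

*uniformly for $c$ in bounded sets. In particular, $\kappa(u)-m(\nu(u))\to0$.*

*Proof* By compactness, it suffices to consider sequences $u^j\to\bar u$, $u^j\notin S$, with $\nu(u^j)\to\nu$ and $c_j\to c$. Write $\sigma_j=\sigma(u^j)$ and $M_j=\Phi'(u^j)-c_j\sigma_jJ$. Let $p^j$ be a nearest point to $u^j$ in $S$, and set $e^j=u^j-p^j$, $K_j=\Phi'(p^j)$ and $\Pi_j=\Pi_{p^j}$.

By Lemma 1, $e^j\perp\ker K_j$ and $\operatorname{rank}K_j=\operatorname{rank}K$. Hence $K_j^\dagger\to K^\dagger$ and $\Pi_j\to\Pi$. Property 1 gives $e^j=O(\sigma_j)$, so that

$$\Phi(u^j)=K_je^j+O(\sigma_j^2).$$

Applying $\Pi_j$ and $K_j^\dagger$ to this relation, we obtain $\Pi\nu=0$ and $e^j/\sigma_j\to K^\dagger\nu$. Therefore

$$M_j=K_j+\sigma_jE_j,\qquad E_j\to E=\Phi''(\bar u)[K^\dagger\nu]-cJ,$$

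and the restriction of $\Pi E$ to $T$ is $A(\nu)-cD$.

Choose a unit $t\in T$ with $\|\Pi Et\|=m(\nu,c)$, and set $v^j=\Pi_jt-\sigma_jK_j^\dagger E_j\Pi_jt$. Then $v^j\to t$. Since $K_jK_j^\dagger=I-\Pi_j$,

$$M_jv^j=\sigma_j\Pi_jE_j\Pi_jt+O(\sigma_j^2).$$

Thus $\limsup s_{\min}(M_j)/\sigma_j\le m(\nu,c)$.

Now let $w^j$ be unit vectors with $\|M_jw^j\|=s_{\min}(M_j)$. By the bound just proved, $K_jw^j=O(\sigma_j)$, so every accumulation point of $\{w^j\}$ lies in $T$. Also $\|M_jw^j\|\ge\|\Pi_jM_jw^j\|=\sigma_j\|\Pi_jE_jw^j\|$. Hence $\liminf s_{\min}(M_j)/\sigma_j\ge m(\nu,c)$. □

**Proposition 1** *Let Property 1 hold, and let $a>0$. There is $C>0$ such that for every $u\notin S$ close enough to $\bar u$ with $\kappa(u)\ge a$, every admissible $d$ and every $\alpha\in[0,1]$,*

$$\|d\|\le C\sigma(u),\qquad \|\Phi(u+\alpha d)-(1-\alpha)\Phi(u)\|\le C\sigma(u)^2. \tag{8}$$

*Proof* Write $\sigma=\sigma(u)$ and $e=u-p$, where $p$ is a nearest point in $S$. Then $e=O(\sigma)$ and $M(u)e=\Phi(u)+O(\sigma^2)$. By (3), $M(u)(d+e)=O(\sigma^2)$. Since $s_{\min}(M(u))\ge a\sigma$, we obtain $d=O(\sigma)$. Then (3) gives $\Phi'(u)d=-\Phi(u)+O(\sigma^2)$, and the second estimate follows from Taylor's formula. □

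We shall use these estimates in the standard way [4]. As long as the iterates satisfy

$$\|u^{k+1}-u^k\|\le C\sigma_k,\qquad \sigma_{k+1}\le\tfrac34\sigma_k, \tag{9}$$

they remain within $4C\sigma_0$ of $u^0$. If (9) holds for all $k$ and $u^0$ is close to $\bar u$, they converge to some $u^*\in S$, and

$$\operatorname{dist}(u^k,S)\le\|u^k-u^*\|\le4C\sigma_k\le4C\ell\operatorname{dist}(u^k,S), \tag{10}$$

where $\ell$ is a local Lipschitz constant of $\Phi$.

We turn to necessity. The error bound can be recovered by moving backwards along sSQP directions, because this barely changes the ratio of the residual to the distance from $S$.

**Proposition 2** *Let $S$ be a $C^2$ submanifold near $\bar u$. If Property 2 holds for some $\gamma\ge0$ and some bounded function $c(\cdot)$, then Property 1 holds.*

*Proof* Let $\delta(u)=\operatorname{dist}(u,S)$. Near $\bar u$ and off $S$, this function is of class $C^1$, and its gradient is the unit normal $(u-p)/\delta(u)$ at the nearest point $p\in S$.

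Let $d=-M(u)^{-1}\Phi(u)$. Property 2 with $u^0=u$ gives $u^*\in S$ with $u^*-u=O(\delta)$ and $u+d-u^*=O(\delta^2)$. In particular, $d=O(\delta)$ and $u^*-p=O(\delta)$. Since $S$ is of class $C^2$, we have $\langle\delta'(u),u^*-p\rangle=O(\delta^2)$. Writing $d=(u+d-u^*)+(u^*-p)-(u-p)$, we obtain

$$\langle\delta'(u),d\rangle=-\delta(u)(1+O(\delta)).$$

On the other hand, $\Phi'(u)d=-\Phi(u)+c(u)\sigma(u)Jd$, and so

$$\langle\sigma'(u),d\rangle=\langle\nu(u),\Phi'(u)d\rangle=-\sigma(u)(1+O(\delta)).$$

Thus $\psi=\ln(\sigma/\delta)$ satisfies $\langle\psi'(u),d\rangle=O(\delta)$. Put $w(u)=d/\langle\delta'(u),d\rangle$. There are $r>0$ and $C_1>1$ such that, whenever $u\notin S$ and $\|u-\bar u\|\le r$,

$$\langle\delta'(u),w(u)\rangle=1,\qquad\|w(u)\|<C_1,\qquad\langle\psi'(u),w(u)\rangle<C_1. \tag{11}$$

Set $\delta_1=r/(4C_1)$, and take any $v\notin S$ with $\|v-\bar u\|<\delta_1$. Let $Y$ consist of the points $u$ with $\delta(v)\le\delta(u)\le\delta_1$ and

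$$\max\{\|u-v\|,\ \psi(u)-\psi(v)\}\le C_1(\delta(u)-\delta(v)).$$

This set is compact, contains $v$, and lies within $r/2$ of $\bar u$. Let $\hat u$ maximize $\delta$ on $Y$. If $\delta(\hat u)<\delta_1$, then by (11) the point $\hat u+\tau w(\hat u)$ belongs to $Y$ and has a larger value of $\delta$ for small $\tau>0$. Hence $\delta(\hat u)=\delta_1$, and

$$\psi(v)\ge\min\{\psi(u)\mid\|u-\bar u\|\le r,\ \delta(u)=\delta_1\}-C_1\delta_1.$$

The right-hand side is finite and independent of $v$. This is Property 1. □

We can now state the first main result. Recall that its manifold assumption is automatic under Property 1, and note that Property 2 for $\gamma>0$ includes the exact iteration.

**Theorem 1** *Let $S$ be a $C^2$ submanifold near $\bar u$.*

(a) *For $\gamma>0$ and rule (5), Property 2 holds if and only if Property 1 holds and every unit vector of $N$ is regular.*

(b) *For $\gamma>0$, Property 2 holds with some bounded function $c(\cdot)$ if and only if Property 1 holds and every unit $\nu\in N$ satisfies (7). In that case it holds for rule (5) whenever $|\Gamma|>l$.*

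(c) *Suppose that $S=\{\bar x\}\times\mathcal M$ near $\bar u$, as is the case when $\bar x$ is an isolated stationary point. For any $\gamma\ge0$ and rule (5), Property 2 holds if and only if $\bar\lambda$ is noncritical.*

*Proof* Suppose that Property 1 holds and all unit vectors of $N$ are regular. Then $m(\cdot)$ has a positive minimum on the unit sphere of $N$. By Lemma 3, there is $a>0$ with $\kappa(u)\ge a$ for all $u\notin S$ near $\bar u$. For $u^0$ close enough to $\bar u$, Proposition 1 and induction give (9), together with $\sigma_{k+1}\le C\sigma_k^2$. Property 2 now follows from (10). This proves sufficiency in (a). Sufficiency in (b) follows by Lemma 2(a), and in (c) by Remark 1.

Conversely, let Property 2 hold with a bounded $c(\cdot)$. Proposition 2 gives Property 1. In the setting of (c), Lemma 1 then yields $\dim T=\dim\mathcal M$, so $\bar\lambda$ is noncritical.

Now let $\gamma>0$, and let $u\notin S$ be close to $\bar u$. By Properties 1 and 2, all admissible steps at $u$ have length $O(\sigma(u))$. Let $d$ be the exact step, and let $w$ be a unit vector with $\|M(u)w\|=s_{\min}(M(u))$. Both $d$ and

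$$d+\frac{\gamma\,\sigma(u)^2}{s_{\min}(M(u))}\,w$$

are admissible. Hence $s_{\min}(M(u))\ge a\sigma(u)$ for some $a>0$ independent of $u$.

Given a unit $\nu\in N$, take $u=\bar u+\tau K^\dagger\nu$ with $\tau\downarrow0$. Then $\Phi(u)=\tau\nu+O(\tau^2)$, so $\nu(u)\to\nu$. Along a subsequence $c(u)$ tends to some $c$, and Lemma 3 gives $m(\nu,c)\ge a$. By Lemma 2(a), $\nu$ satisfies (7). Under rule (5) we also have $c\in\Gamma$, so $\nu$ is regular. □

*Example 1* In each of the following problems the constraints are degenerate and all multipliers near $\bar u$ are critical. Nevertheless, Theorem 1 applies to the usual sSQP method.

Let $f(x)=x_1x_2$ and $h(x)=(x_2,x_2^2)$ on $\mathbf R^2$. Then $S=\{x_2=0,\ \lambda_1=-x_1\}$ is a plane and $\dim T=2$, so Property 1 holds. Here $A(\nu)=0$ and $Z=\{0\}$, so all unit normals are regular.

Next let $f(x)=h(x)=(\|x\|^2-1)^2$ with $n\ge2$, $\|\bar x\|=1$ and $\bar\lambda=0$. Locally, $S$ is the product of the unit sphere and $\mathbf R$, and $N$ is spanned by $(\bar x,0)$. Thus Property 1 holds, now with $Z=\bar x^\perp$. By (6), $A(\pm(\bar x,0))-cD$ has diagonal blocks $\pm I$ and $-c$, so both unit normals are regular.

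*Remark 2* If $Z=\{0\}$, then (7) is vacuous and $D$ is positive definite. Property 1 then implies Property 2 whenever $|\Gamma|>l$, and also for $\Gamma=\{c\}$ with $c$ large enough.

If $Z$ contains some $\xi\neq0$ and (7) holds for all unit $\nu\in N$, then $\nu\mapsto A(\nu)(\xi,0)$ is an injective linear map from $N$ to $T$. Hence, when $\operatorname{rank}K>(n+l)/2$, the condition in Theorem 1(b) is precisely Property 1 together with $\ker H\cap\ker B=\{0\}$.

## 3 Stepsizes tending to one

By Remark 2, nonregular directions are often unavoidable when $Z\ne\{0\}$. A unit step cancels the residual to first order, so the new residual may point in one of these directions. A slightly shorter step keeps enough of the old residual to preserve its direction.

Set $\kappa=+\infty$ on $S$. At each iteration of (4) with $u^k\notin S$, we allow either of the choices

$$\tfrac12\le\alpha_k\le1-\sigma_k\ln^2\sigma_k, \tag{12}$$

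$$\alpha_k=1,\quad\text{provided that }\ \kappa(u^k+d^k)\ge\tfrac12\kappa(u^0). \tag{13}$$

If $\Gamma$ is a singleton and only (12) is used, no singular values need to be computed. Near a noncritical multiplier, $\kappa(u)\to\max\Gamma$ by Remark 1 and Lemma 3, so (13) permits unit steps throughout.

A measurable set has *density one* at $\bar u$ if the fraction of the ball of radius $\tau$ about $\bar u$ that it occupies tends to one as $\tau\downarrow0$.

**Theorem 2** *Let Property 1 hold, and let $\gamma\ge0$. For every $a>0$ there are $\varepsilon(a)>0$ and $C(a)>0$ with the following property. If*

$$u^0\notin S,\qquad\|u^0-\bar u\|<\varepsilon(a),\qquad\kappa(u^0)>a, \tag{14}$$

*then, for any admissible steps and any stepsizes satisfying (12) or (13), the matrices $M(u^k)$ are nonsingular while $u^k\notin S$. The iterates converge to some $u^*\in S$, with $\|u^0-u^*\|\le C(a)\operatorname{dist}(u^0,S)$ and*

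$$\|u^{k+1}-u^*\|\le C(a)(1-\alpha_k+\sigma_k)\|u^k-u^*\|. \tag{15}$$

*In particular, if the largest value is taken whenever (12) is used, then either the process terminates or*

$$\|u^{k+1}-u^*\|=O\big(\|u^k-u^*\|^2\ln^2\|u^k-u^*\|\big). \tag{16}$$

*If there is a regular direction at $\bar u$, then the open set $\Omega$ of points satisfying (14) for some $a>0$ has density one at $\bar u$.*

*Proof* Let $C$ be given by Proposition 1 for $a/4$. Choose a ball $U$ about $\bar u$ on which that proposition applies and, by Lemma 3,

$$|\kappa(u)-m(\nu(u))|\le a/16\qquad\forall\,u\in U\setminus S. \tag{17}$$

Let $\Lambda$ be a Lipschitz constant of $m(\cdot)$. Take $\varepsilon(a)$ so small that (14) implies the following: the closed ball of radius $4C\sigma_0$ about $u^0$ lies in $U$; $\sigma_0<1$ and $C\sigma_0\le1/4$; $\tau\ln^2\tau\le1/2$ on $(0,\sigma_0]$; and

$$\sum_{i=0}^\infty\frac{2C\Lambda}{\big(\ln(1/\sigma_0)+i\ln(4/3)\big)^2}\le\frac a8. \tag{18}$$

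The last requirement can be met because the sum tends to zero with $\sigma_0$.

We prove by induction that $u^k\in U$ and $\kappa(u^k)\ge a/4$. Suppose this holds up to index $k$, with none of these iterates in $S$. By (8),

$$\sigma_{i+1}\le(1-\alpha_i+C\sigma_i)\sigma_i\le\tfrac34\sigma_i,\qquad i\le k. \tag{19}$$

Thus (9) holds up to index $k$, and $u^{k+1}\in U$. If $u^{k+1}\in S$, the process terminates, so assume otherwise.

If (12) is used at an iteration $i\le k$, then (8) gives

$$\Big\|\frac{\Phi(u^{i+1})}{(1-\alpha_i)\sigma_i}-\nu(u^i)\Big\|\le\frac{C\sigma_i}{1-\alpha_i}\le\frac{C}{\ln^2\sigma_i}.$$

For a unit vector $\nu$ and any $y\ne0$, one has $\big\|y/\|y\|-\nu\big\|\le2\|y-\nu\|$. Therefore

$$\|\nu(u^{i+1})-\nu(u^i)\|\le2C/\ln^2\sigma_i. \tag{20}$$

Let $j\le k+1$ be the largest index such that either $j=0$ or $u^j$ was produced by (13). Then $\kappa(u^j)\ge a/2$, and (20) holds for $j\le i\le k$. Combining (17)–(20), we obtain

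$$\kappa(u^{k+1})\ge\kappa(u^j)-\frac a8-\Lambda\|\nu(u^{k+1})-\nu(u^j)\|\ge\frac a2-\frac a8-\frac a8=\frac a4.$$

This completes the induction. Convergence and the stated estimates follow from (10) and (19).

The set $\Omega$ is open because $\kappa$ is continuous off $S$. Suppose that a regular direction exists. Since $K$ maps onto $N$, Lemma 2(b) shows that for almost every $w\in\mathbf R^{n+l}$ we have $Kw\ne0$ and $Kw/\|Kw\|$ is regular. For such $w$, Lemma 3 gives

$$\kappa(\bar u+\tau w)\to m(Kw/\|Kw\|)>0\quad\text{as }\tau\downarrow0.$$

Hence $\bar u+\tau w\in\Omega$ for all small $\tau>0$. The density assertion follows by dominated convergence over $w$ in the unit ball. □

It remains to find out when a regular direction exists. Call a line segment of positive length *horizontal* if $\lambda$ is constant along it.

**Proposition 3** *Let Property 1 hold, and let $V$ be a nonempty relatively open subset of $S$ lying close enough to $\bar u$. If $V$ contains no horizontal segment, then at some $p\in V$ there is a unit $\nu\in N_p$ satisfying (7), with $A_p$ and $Z_p$ in place of $A$ and $Z$.*

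*Proof* The spaces $N_p$ are nontrivial, since otherwise $V$ would be open in $\mathbf R^{n+l}$. The normal bundle $\mathcal N=\{(p,\nu)\mid p\in V,\ \nu\in N_p\}$ is a $C^1$ manifold of dimension $n+l$.

Along a $C^1$ curve in $\mathcal N$, write $\nu=\Phi'(p)v$ with $v=\Phi'(p)^\dagger\nu$. Differentiating and applying $\Pi_p$ gives

$$\dot p\in T_p,\qquad\Pi_p\dot\nu=A_p(\nu)\dot p.$$

These relations define a space of dimension $n+l$, which is therefore the tangent space of $\mathcal N$. Consequently, the derivative of the map $(p,\nu)\mapsto\nu$ has kernel $\ker A_p(\nu)\times\{0\}$.

Choose $(\hat p,\hat\nu)\in\mathcal N$ at which the dimension $r$ of this kernel is minimal. The dimension is then constant nearby. After a small perturbation and scaling, we may assume that $\|\hat\nu\|=1$. If $r=0$, we are done.

Otherwise, the constant rank theorem gives $C^1$ coordinates $(y,z)\in\mathbf R^{n+l-r}\times\mathbf R^r$, centered at $(\hat p,\hat\nu)$, in which $p=p(y,z)$ and $\nu=\nu(y)$, with $\nu'(y)$ injective. Put $\chi(y,z)=\langle\nu(y),p(y,z)\rangle$. The partial derivatives of $p$ are tangent to $S$, and hence orthogonal to $\nu$. Therefore

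$$\frac{\partial\chi}{\partial z}=0,\qquad\frac{\partial\chi}{\partial y}=\nu'(y)^Tp(y,z).$$

By the first equality $\chi$ does not depend on $z$, so neither does $\nu'(y)^Tp(y,z)$. Thus $z\mapsto p(0,z)$ takes values in the $r$-dimensional affine space $\hat p+\ker\nu'(0)^T$. Its derivative at zero is injective, with image $\ker A_{\hat p}(\hat\nu)$. By the inverse function theorem, $V$ contains $\hat p+t$ for all small $t\in\ker A_{\hat p}(\hat\nu)$. Since $V$ contains no horizontal segment, this kernel has no nonzero vector of the form $(\xi,0)$. □

**Theorem 3** *Let Property 1 hold, and assume one of the following.*

(a) *The set $S$ contains no horizontal segment near $\bar u$, and $|\Gamma|>l$.*

(b) *The data are analytic near $\bar x$, no horizontal segment in $S$ contains $\bar u$, and $\Gamma$ is not a subset of a certain set of at most $l$ numbers, which does not depend on $\Gamma$.*

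*Then there are a neighborhood $U$ of $\bar u$ and a relatively open dense set $S_0\subset S\cap U$ such that all conclusions of Theorem 2, including density one, hold at every $p\in S_0$. In case (b), the set $(S\cap U)\setminus S_0$ has measure zero in $S$.*

*Proof* Property 1 holds at all solutions near $\bar u$. Let $S_0$ consist of those having a regular direction. This set is relatively open by continuity, and Theorem 2 applies at each of its points. In case (a), it is dense by Proposition 3 and Lemma 2(a).

In case (b), we first show that $S$ contains no horizontal segment near $\bar u$. Otherwise there would be such segments through points $p^j\to\bar u$, with unit directions $t^j\to t=(\xi,0)$. The mappings $\tau\mapsto\Phi(p^j+\tau t^j)$ are analytic on an interval about zero independent of $j$. Each vanishes on a subinterval, and hence on the whole interval. In the limit, $\bar u+\tau t\in S$ for all small $\tau$, contrary to the assumption.

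Choose $U$ so that $S\cap U$ is a connected analytic manifold with analytic orthonormal tangent and normal frames. Take $(\hat p,\hat\nu)$ from Proposition 3 with $V=S\cap U$. By Lemma 2(a), $A_{\hat p}(\hat\nu)-cD_{\hat p}$ is singular for at most $l$ values of $c$. These form the exceptional set in (b). Fix $c\in\Gamma$ outside it.

Extend $\hat\nu$ to a unit normal field $\nu_p$ with constant coefficients in the normal frame. The function $p\mapsto\det(A_p(\nu_p)-cD_p)$ is analytic on $S\cap U$ and nonzero at $\hat p$. Its zero set is therefore nowhere dense and of measure zero, and it contains $(S\cap U)\setminus S_0$. □

If $f$ and $h$ are analytic on $\mathbf R^n$, the primal part of a horizontal segment in $S$ extends to a line on which $h=0$. Thus the segment assumption is automatic when the feasible set contains no line, and in particular when it is bounded. For such problems and $|\Gamma|>l$, the error bound is the only remaining hypothesis of Theorem 3.

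We next show that neither the shortened steps nor the segment assumption can be omitted.

*Example 2* Let $f(x)=\frac12e^{x_1}x_2^2$ and $h(x)=x_3-\frac\beta2x_1^2$ on $\mathbf R^3$, with $\beta\in\{0,1\}$. Then

$$\Phi(u)=\big(f(x)-\beta\lambda x_1,\ e^{x_1}x_2,\ \lambda,\ h(x)\big).$$

The set $S=\{x_2=0,\ \lambda=0,\ x_3=\beta x_1^2/2\}$ is a curve whose primal points are global minimizers. At $\bar u=0$ we have $\dim T=1$, so Property 1 holds. Whatever the stabilization parameter, the first three equations for the exact step reduce to

$$\eta=-\lambda,\qquad\xi_2=-x_2(1+\xi_1),\qquad(f(x)+\beta\lambda)\xi_1=-f(x), \tag{21}$$

and the fourth determines $\xi_3$.

Let $\beta=1$. For $\nu=(0,0,1,0)$, formula (6) gives $A(\nu)=-1$, while $D=0$. Thus, for every $\Gamma$, Theorem 2 gives the rate (16) from a set of starting points of density one.

Suppose instead that unit steps are taken from any point with $x_2^0\ne0$ and $f(x^0)+\lambda^0\ne0$. By (21), $\lambda^1=0$ and $x_2^1\ne0$. Every later step has $\xi_1=-1$ and $\xi_2=\eta=0$, so $x_1^k\to-\infty$. Hence unit steps diverge from almost every starting point.

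The exceptional set in Theorem 2 need not have measure zero. On the open set $\{|\lambda|<f(x)\}$, which meets every neighborhood of $\bar u$, (21) gives $\xi_1<-1/2$. Any stepsize $\alpha_0\ge1/2$ then moves the iterate by more than $1/4$.

Finally, let $\beta=0$, so that $S$ is a horizontal line. Whenever $x_2\ne0$, (21) gives $\xi_2=0$. No choice of stepsizes then brings the iterates to $S$.

## 4 Consequences for symmetric problems and slack reformulations

For some classes of problems a regular direction can be exhibited at the given solution, for every $\Gamma$ and without analyticity.

**Proposition 4** *Let Property 1 hold. Suppose that a $C^2$ function $\varphi$ satisfies $\varphi(x)=0$ for all $(x,\lambda)\in S$ near $\bar u$, and that $\varphi''(\bar x)[\xi,\xi]>0$ for all $(\xi,\eta)\in T$ with $\xi\ne0$. Then a regular direction exists at $\bar u$ for every $\Gamma$.*

*Proof* By Remark 1, we may assume that $T$ contains a vector with $\xi\ne0$. Put $v=-(\varphi'(\bar x),0)$. Differentiating $\varphi=0$ once along curves in $S$ shows that $v\in N$. Differentiating twice and using (6) gives

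$$\langle A(v)t,t\rangle=-\varphi''(\bar x)[\xi,\xi]\qquad\forall\,t=(\xi,\eta)\in T.$$

In particular, $v\ne0$. Since $\langle Dt,t\rangle=\|\eta\|^2$, the operator $A(v/\|v\|)-cD$ is negative definite for every $c>0$. □

Let $G$ be a closed subgroup of $O(n)$, and let $R:G\to O(l)$ be a smooth homomorphism such that

$$f(Qx)=f(x),\qquad h(Qx)=R(Q)h(x)\qquad\forall\,Q\in G. \tag{22}$$

Then $L(Qx,R(Q)\lambda)=L(x,\lambda)$, so $S$ is invariant under this action. If the orbit $G\bar x$ has positive dimension, every multiplier associated with $\bar x$ is critical. It is enough, however, that this be the only source of criticality.

**Corollary 1** *Let (22) hold. Suppose that every $\xi\in\ker B$ with $H\xi\in\operatorname{im}B^T$ is tangent to $G\bar x$ at $\bar x$. Then all conclusions of Theorem 2, including density one, hold at $\bar u$ for every $\Gamma$.*

*Proof* The assumption gives $\dim T\le\dim G\bar x+\dim\mathcal M$. Choose a subspace $\mathfrak g_0$ of the Lie algebra of $G$ that is mapped bijectively onto the tangent space of the orbit by $Y\mapsto Y\bar x$. The mapping

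$$\mathfrak g_0\times\mathcal M\ni(Y,\lambda)\mapsto(e^Y\bar x,\,R(e^Y)\lambda)\in S$$

has an injective derivative at $(0,\bar\lambda)$, with image contained in $T$. It therefore parametrizes locally a manifold of dimension $\dim T$. By Lemma 1, Property 1 holds and $S$ coincides with this manifold near $\bar u$. Apply Proposition 4 with $\varphi(x)=\|x\|^2-\|\bar x\|^2$. □

Now add to (1) the constraints $g(x)\le0$, where $g:\mathbf R^n\to\mathbf R^q$ is of class $C^3$. As in [10, Sect. 4], apply the method to

$$\text{minimize}_{(x,z)}\ f(x)\quad\text{subject to } h(x)=0,\quad g_i(x)+z_i^2=0,\ \ i=1,\dots,q. \tag{23}$$

Let $(\bar x,\bar\lambda,\bar\mu)$ be a Karush–Kuhn–Tucker (KKT) triple with active set $\mathcal A$, and put $\bar z_i=\sqrt{-g_i(\bar x)}$.

**Corollary 2** *Suppose that $\bar\mu_{\mathcal A}>0$, and that the problem of minimizing $f$ subject to $h=0$, $g_{\mathcal A}=0$ has Property 1 at $(\bar x,\bar\lambda,\bar\mu_{\mathcal A})$. Then (23) has Property 1 at $((\bar x,\bar z),(\bar\lambda,\bar\mu))$, and all nearby solutions of its Lagrange system give KKT triples. If, in addition, the original feasible set contains no line, the following hold.*

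(a) *If the data are analytic on $\mathbf R^n$ and $|\Gamma|>l+q$, then Theorem 3(b) applies to (23).*

(b) *If $f$ is quadratic and $h$, $g$ are affine, the error bound assumption is automatic. All conclusions of Theorem 2, including density one, then hold for (23) at the given point, for every $\Gamma$.*

*Proof* Let $\tilde\sigma$ be the residual of the Lagrange system of (23). This system includes the equations $2\mu_iz_i=0$. Near the given point, we therefore have $z_i=O(\tilde\sigma)$ for $i\in\mathcal A$ and $\mu_i=O(\tilde\sigma)$ for $i\notin\mathcal A$. In particular, nearby solutions give KKT triples.

It also follows that the residual of the problem with constraints $h=0$, $g_{\mathcal A}=0$ is $O(\tilde\sigma)$. Hence its Lagrange system has a solution $(\hat x,\hat\lambda,\hat\mu_{\mathcal A})$ within $O(\tilde\sigma)$ of $(x,\lambda,\mu_{\mathcal A})$. Complete it by $\hat z_{\mathcal A}=0$, and by $\hat\mu_i=0$, $\hat z_i=\sqrt{-g_i(\hat x)}$ for $i\notin\mathcal A$. This gives a solution of the Lagrange system of (23). For $i\notin\mathcal A$ we have $z_i-\hat z_i=O(|z_i^2-\hat z_i^2|)=O(\tilde\sigma)$, because $\bar z_i>0$. Property 1 follows.

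(a) A feasible line of (23) would have constant $x$, and hence constant $z$. So there is no such line, and the comment after Theorem 3 applies.

(b) The Lagrange system of the problem with constraints $h=0$, $g_{\mathcal A}=0$ is affine, so it has Property 1. Take $\varphi(x,z)=\sum_{i\notin\mathcal A}(g_i(x)+z_i^2)$. The primal part $(\xi,\zeta)$ of any vector in the space $T$ of (23) satisfies

$$\zeta_{\mathcal A}=0,\qquad h'(\bar x)\xi=0,\qquad\langle g_i'(\bar x),\xi\rangle+2\bar z_i\zeta_i=0\quad\forall i.$$

The quadratic form of $\varphi''$ equals $2\sum_{i\notin\mathcal A}\zeta_i^2$. If it vanishes, then $\zeta=0$ and $\bar x+\tau\xi$ is feasible for all $\tau$, so $\xi=0$. Proposition 4 applies. □

## 5 Concluding remarks

For equality-constrained problems with $C^3$ data and a smooth solution set, we have characterized uniform quadratic convergence of sSQP under subproblem errors of second order. Noncriticality is necessary for this property at isolated stationary points, but not in general. Stepsizes tending to one extend superlinear convergence further, from starting sets of density one, because the curvature of the solution set controls the primal directions that dual stabilization does not.

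Two restrictions remain. Our necessity results assume that $S$ is a manifold and, except in Theorem 1(c) and Proposition 2, that $\gamma>0$. Inequality constraints have been treated only under strict complementarity.
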